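# Pufferfish Privacy for Running Histograms with Bounded Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Activity trackers and power meters report running totals for as long as they are switched on. Under differential privacy, the error of these reports must grow with the length $T$ of the stream. The Markov Quilt Mechanism and its successors provide Pufferfish privacy for such data by way of differential privacy, and so they inherit this growth.

This work shows that Pufferfish privacy does not require the growth. For any class of uniformly mixing Markov chains with stationary probabilities bounded below, we give an online mechanism that publishes the histogram of the stream at every step, forever, with pure $\epsilon$-Pufferfish privacy. On every input and at every time, its root mean squared error per bin is $\tilde O(1/\epsilon)$. We also show that, for small $\epsilon$ and large $T$, the best possible expected maximum error over $T$ steps is $\Theta(\log T/\epsilon)$. The corresponding optimal errors under pure differential privacy are of order $\log^{3/2}T/\epsilon$ and $\log^2T/\epsilon$.

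## 1 Introduction

A time series recorded from one person is sensitive, and its neighboring entries are correlated. Song, Wang and Chaudhuri [1] treat such data in the Pufferfish framework [2]. The series is modeled as a Markov chain, and the secret is its state at any one time. They show that the histogram of the series can be released with noise that does not depend on its length.

That guarantee concerns a single release. A tracker, however, updates its totals after every measurement. *Can the running histogram be published at every step, with error that still does not depend on the length of the series?*

For differential privacy the answer is no. The binary tree mechanism [3, 4] has root mean squared error $O(\log^{3/2}T/\epsilon)$ at each step and expected maximum error $O(\log^2T/\epsilon)$, and both rates are optimal for fixed $\epsilon\in(0,1)$ [5, 6]. The Pufferfish mechanisms of [1, 7, 8, 9] are differentially private with respect to single entries, so these lower bounds apply to them.

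We show that for Pufferfish privacy the answer is yes. An adversary whose belief is a Markov chain assigns equal probability to many local rearrangements of the series, and a rearrangement does not disturb later totals. This suggests that noise need not accumulate. The obstacle is that a long series contains atypical stretches, such as long runs of one state, where no useful rearrangement exists. Pure privacy must hold for every output, including those that display such a stretch. We handle this by running the counter, on rare intervals of all lengths, on a synthetic stream that we call a decoy. Our contributions are the following.

- We give an online mechanism, the Decoy Mechanism, that is $\epsilon$-Pufferfish private over an infinite horizon. It needs only a mixing bound, and does not know the transition matrix or the initial distribution.
- We show that its error at each time is bounded on *every* stream, including streams that are atypical for the model.
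- We show that, when tuned to a horizon $T$, it has expected maximum error $O((\log T+\log^2(1/\epsilon))/\epsilon)$.
- We prove lower bounds of $\Omega(1/\epsilon)$ and $\Omega(\log T/\epsilon)$ for the two error measures. They hold for all mechanisms and for every irreducible aperiodic chain.

For a fixed class of chains and a fixed small $\epsilon$, this settles the dependence on $T$.

| Privacy notion | Root mean squared error at the worst time | Expected maximum error |
|---|---|---|
| Pure differential privacy [3–6] | $\Theta(\log^{3/2}T)$ | $\Theta(\log^2T)$ |
| Pure Pufferfish privacy (this work) | $\Theta(1)$ | $\Theta(\log T)$ |

### 1.1 Related Work

Song and Chaudhuri [7] prove composition theorems for the Markov Quilt Mechanism. Ghosh and Kleinberg [8] and Bai et al. [9] convert differentially private mechanisms into Pufferfish ones, and [9] shows that linear composition forces inequalities like those of differential privacy. We avoid this barrier by analyzing the whole output stream at once.

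Cao et al. [10] study unending releases under Markov correlations, where each release depends only on the current state. In our problem each entry affects every later release. Deng and Vidyashankar [11] release summaries of a Markov path under a total variation guarantee. Andersson et al. [12] reduce the error of continual counting by letting the privacy of old entries expire, whereas our guarantee does not weaken with time.

Using the randomness of the data as noise is the idea behind noiseless privacy [13] and coupled-worlds privacy [14]. The repeated queries of [13] require much of the data to be fresh between queries, while we answer after every entry.

Several ingredients are borrowed. Mixing in a data-independent output is a folklore way to make an approximate guarantee pure; our mechanism does this recursively at all scales. The decoys come from a standard universal code [15]. The rearrangements are the block switches of Diaconis and Freedman [16], stopped at the first agreement in the manner of van den Berg [17].

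## 2 The Setting

**Example 1: Continuous Activity Monitoring.** A device records an activity $X_t\in\mathcal X=\{1,\dots,k\}$ at each time $t=1,2,\dots$, where $k\ge2$. After each measurement it publishes an estimate of the time spent so far in each activity. An adversary who sees all the estimates should learn little about any one $X_i$.

For a string $y$, let $H(y)\in\mathbb Z^k$ be its histogram, and let $H_t(x)=H(x_1,\dots,x_t)$. An *online* mechanism outputs an estimate $O_t$ of $H_t(x)$ after reading $x_1,\dots,x_t$.

### 2.1 The Privacy Framework

We use the instantiation in [1, Section 4.4].

**Definition 2.1.** A mechanism is *$\epsilon$-Pufferfish private* for a class $\Theta$ of distributions if
$$\Pr\big((O_1,\dots,O_T)\in A\mid X_i=a\big)\le e^{\epsilon}\Pr\big((O_1,\dots,O_T)\in A\mid X_i=b\big)$$
whenever $X\sim\theta\in\Theta$. This must hold for all $T$, $i$ and $A$, and for all states $a,b$ that $X_i$ takes with positive probability.

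**Definition 2.2.** For an integer $\tau\ge1$ and $\alpha>0$, the class $\Theta(\tau,\alpha)$ consists of the time-homogeneous Markov chains on $\mathcal X$ whose transition matrix satisfies $P^\tau(u,v)\ge\alpha$ for all $u,v$. The initial distribution is arbitrary.

Every irreducible aperiodic chain lies in such a class. So does any family with stationary probabilities at least $\pi^{\min}$ in which $PP^*$ has spectral gap at least $g$, where $P^*$ is the time reversal. These are the parameters used in [1], and by [1, Lemma C.2] we may take $\alpha=\pi^{\min}/2$ and $\tau=\lceil2\log(2/\pi^{\min})/g\rceil$.

### 2.2 Additional Notation

Throughout, $0<\epsilon\le1$ and
$$\kappa=\frac\tau\alpha,\qquad r=\Big\lceil\frac{2500\,\tau}{\alpha^2\epsilon}\Big\rceil,\qquad h=\frac1r .$$
We write $\pi$ for the stationary distribution, $d(y,y')$ for Hamming distance, and $\|Q\|$ for the largest $\ell_1$ norm of a row of a matrix $Q$. The distribution $\mathrm{DLap}(b)$ on $\mathbb Z$ has mass proportional to $e^{-b|z|}$ and variance at most $2/b^2$. We let $\varphi$ be the law of $k$ independent $\mathrm{DLap}(h)$ variables.

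**Types.** For a string $y$ of length $n\ge2$, let $N_y(u,v)$ count its transitions from $u$ to $v$, and let $N_y(u)=\sum_vN_y(u,v)$. Its empirical frequencies and transition matrix are
$$f_y(u)=\frac{N_y(u)}{n-1},\qquad P_y(u,v)=\frac{N_y(u,v)}{N_y(u)},$$
with a uniform row when $N_y(u)=0$. For a transition matrix $Q$, put $Q[y]=\prod_{t<n}Q(y_t,y_{t+1})$. The maximum likelihood of $y$ is $\mathrm{ML}(y)=P_y[y]$.

The *type class* $C(y)$ is the set of strings with the same first symbol and the same transition counts as $y$. Its members also share their last symbol and their histogram. Hence a segment of a homogeneous Markov chain is uniform on its type class, given that class and the rest of the chain.

## 3 A Mechanism for Running Histograms

### 3.1 Restarting the Noise

We cut time into consecutive *blocks* of length $m=2^\ell$ and use independent noise in each block. Within a block we use binary tree noise [3, 4], with its tail reweighted as in the $\ell_\infty$ mechanism of [18].

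**Lemma 3.1 (Block Noise).** There is a distribution $\psi$ on $\mathbb Z^m$ such that, for $W\sim\psi$:

1. adding $1$ to all entries of a suffix of $w$ changes $\psi(w)$ by a factor between $e^{-h}$ and $e^h$;
2. $\mathbb EW_s^2\le16(\ell+1)^3r^2$ for every $s$;
3. $\Pr(\|W\|_\infty>8(\ell+1)^2r+u)\le2e^{-hu/2}$ for every $u\ge0$.

A first attempt is to publish $H_t(x)+Z_0+W_t$. Here $Z_0\sim\varphi$ is drawn once, and $W$ consists of an independent sample from $\psi$ for each block and bin. The error is bounded, but privacy fails.

**Example 2: A Long Run.** Let the entries be independent and uniform on $\{1,2\}$, and let $T$ be a large multiple of $3m$. Consider the output $O_t=(t,0)$ for $t\le T$. The all-ones stream has prior probability $2^{-T}$ and produces this output with probability $e^{-O(T)}$.

Now fix $\delta>0$. A stream with $\delta T$ twos in its middle third needs noise of size at least $\delta T/2$ throughout the first third or throughout the last third. This has probability $e^{-\Omega(T^2)}$. So some entry has posterior probability at most $3\delta+o(1)$ of being a two, and the mechanism is not private for any finite parameter.

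### 3.2 The Decoy Mechanism

To repair the first attempt, we give the adversary a better explanation for every atypical output.

A *dyadic interval* is a set of times $(jn,(j+1)n]$ with $n\in\{m,2m,4m,\dots\}$. When $n\ge2m$, we write $I^-,I^+$ for the halves of such an interval $I$, and $y^-,y^+$ for the halves of a string on it. Independently of each other and of the data, the dyadic intervals of length $n\ge2m$ are *flagged* with probability
$$p_n=e^{-\gamma_n},\qquad\gamma_n=h^4\sqrt{mn}.$$

**Definition 3.2 (Decoy).** Let $V$ be the law of a Markov chain with a uniform first state and a random transition matrix, whose rows are independent and uniform on the simplex. A *decoy* of length $n$ consists of two independent halves drawn from $V$. Its law is $U_n(y)=V(y^-)V(y^+)$.

**Algorithm 1:** $\mathrm{Run}$(dyadic interval $I$, starting count $c\in\mathbb Z^k$, string $y$ on $I$)

1. If $I$ is a block, draw fresh block noise $W$ for each bin. At the $s$-th time of $I$, output $c+H_s(y)+W_s$. Then return.
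2. If $I$ is flagged, replace $y$ by a fresh decoy, and replace $c$ by $c+Z_I$ with a fresh $Z_I\sim\varphi$.
3. Call $\mathrm{Run}(I^-,c,y^-)$, and then $\mathrm{Run}(I^+,c+H(y^-),y^+)$.

Arguments are passed by value, so a decoy leaves no error behind when its interval ends.

The *Decoy Mechanism* with horizon $T=2^jm$ draws $Z_0\sim\varphi$ and calls $\mathrm{Run}((0,T],Z_0,x)$. It is online. Almost surely only finitely many of the intervals $(0,2^jm]$ are flagged, so each output is the same for all large $T$. These limiting outputs define the mechanism on an infinite stream.

### 3.3 Performance Guarantees

**Theorem 3.3 (Privacy).** For every power of two $m\ge r^6$, the Decoy Mechanism on an infinite stream is $\epsilon$-Pufferfish private for $\Theta(\tau,\alpha)$.

**Theorem 3.4 (Utility).** The following hold for every stream $x$, with an absolute constant $K$.

1. If $m$ is the least power of two that is at least $r^6$, then for every time $t$ and every bin $a$,
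$$\big(\mathbb E\,|O_t(a)-H_t(x)(a)|^2\big)^{1/2}\le K\,r\log^{3/2}r .$$
2. If $T\ge3$ and $m$ is the least power of two that is at least $r^6\log T$, then
$$\mathbb E\max_{t\le T}\|O_t-H_t(x)\|_\infty\le K\,r\,(\log T+\log^2r).$$

Recall that $r=O(\tau/(\alpha^2\epsilon))$. The proofs are in Appendices A and B.

## 4 Privacy Analysis

We prove Theorem 3.3 by showing that, whatever the output, the adversary continues to believe that the data near any given time are typical. Fix a horizon $T=2^jm\ge4m$, a chain in $\Theta(\tau,\alpha)$ with matrix $P$, and an output sequence $o$. Write
$$F_z(x)=\Pr(O=o\mid X=x,Z_0=z),\qquad F(x)=\sum_z\varphi(z)F_z(x).$$

### 4.1 The Effect of Decoys

For a dyadic interval $I$ of length at least $2m$, let $Q_I=P$ if $I=(0,T]$, and let $Q_I=P_{x_I}$ otherwise. Define
$$G_I=\log\frac{\mathrm{ML}(x_{I^-})\,\mathrm{ML}(x_{I^+})}{Q_I[x_I]}.$$
This measures how far the statistics of the two halves are from $Q_I$. When $G_I$ is large, a decoy explains the string better than the adversary's own model does.

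**Lemma 4.1.** If $I$ has length $n\ge2m$, then $\Pr(G_I>2\gamma_n\mid O=o)\le2/n^2$.

The thresholds $2\gamma_n$ allow the empirical transition matrix to move by $O(n^{-1/4})$ at scale $n$. These movements are summable over the scales, which is why $T$ drops out.

**Lemma 4.2.** Let $J$ be a block, and suppose that $G_I\le2\gamma_{|I|}$ for every dyadic $I\subseteq(0,T]$ that strictly contains $J$. Then $\|P_{x_J}-P\|\le h$ and $\|f_{x_J}-\pi\|_1\le\kappa h$.

### 4.2 Local Rearrangements

The output reveals little about changes that preserve the local histogram. Near the start of the stream, $Z_0$ hides arbitrary changes.

**Lemma 4.3.** Let $B$ be the union of two consecutive blocks, and let $x,x'$ agree outside $B$.

1. If $H(x_B)=H(x'_B)$, then $F_z(x)\le e^{4h\,d(x,x')}F_z(x')$ for all $z$.
2. If $B=(0,2m]$, then $F(x)\le e^{8h\,d(x,x')}F(x')$.

Within a typical type class, the first property makes all interior positions look alike.

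**Lemma 4.4.** Let $C$ be a type class of strings of length $n=2m$, with histogram $H$ and empirical matrix $Q$. Suppose that all entries of $Q^\tau$ are at least $\alpha/2$. Let $\nu$ be a distribution on $C$ with $\nu(y)\le e^{4h\,d(y,y')}\nu(y')$ for all $y,y'\in C$. Then for $r<i\le n-r$ and every state $a$,
$$|\nu(y_i=a)-H(a)/n|\le465\,\kappa h .$$

Together these lemmas show that the posterior of $X_i$ is close to $\pi$ for every output, once $i$ is past the first block. Appendix B gives the proofs and treats the first block separately.

## 5 Lower Bounds

Fix an irreducible aperiodic chain $\theta$ on $k\ge2$ states and a state $a$. Let $S_t=H_t(X)(a)$, and let $\sigma^2=\lim_t\mathrm{Var}(S_t)/t$, which is positive.

**Theorem 5.1 (Lower Bounds).** There are an absolute constant $c>0$ and a constant $\epsilon_0(\theta)>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $T\ge\epsilon^{-4}$. If a mechanism outputs $\hat S_1,\dots,\hat S_T$ and is $\epsilon$-Pufferfish private for $\{\theta\}$, then for $X\sim\theta$,
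$$\max_{t\le T}\mathbb E|\hat S_t-S_t|\ge\frac{c\,\sigma^2}{\epsilon},\qquad\mathbb E\max_{t\le T}|\hat S_t-S_t|\ge\frac{c\,\sigma^2\log T}{\epsilon}.$$

The mechanism may know $\theta$ and see the whole stream in advance. The proof is in Appendix C.

**Example 3: A Slow Binary Chain.** The two-state chain that switches with probability $1/(2\tau)$ lies in $\Theta(\tau,1/4)$ and has $\sigma^2=(2\tau-1)/4$. For binary streams and this class, the optimal expected maximum error is therefore of order $\tau\log T/\epsilon$ when $\epsilon$ is small and $\log T\ge\log^2r$. The optimal error at the worst time lies between the orders $\tau/\epsilon$ and $(\tau/\epsilon)\log^{3/2}(\tau/\epsilon)$.

## 6 Conclusion

Under Pufferfish privacy for Markov chains, a histogram can be published forever with bounded error, which no differentially private mechanism can do.

The result has limits. A factor of $\log^{3/2}(1/\epsilon)$ separates our bounds on the error at each time. The constants and the block length are far too large for practice. The mechanism comes with no composition guarantee. Finally, the proof uses time-homogeneity, and some restriction of this kind is necessary: if $\Theta$ contains all product distributions, then Pufferfish privacy implies differential privacy [2]. We leave open whether bounded error is possible against inhomogeneous chains whose transition probabilities are bounded below.

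## Appendix A: Utility Proofs

We first record some inequalities between the parameters. Since $\alpha\le1/k\le1/2$, we have $4k^2\le r$ and $\kappa h\le\alpha\epsilon/2500$. For $n\ge m\ge r^6$, both $r$ and $\log n$ are at most $n^{1/6}$. Hence
$$\gamma_n\ge\sqrt n/r\ge n^{1/3}\ge4k^2\log n.\tag{1}$$

**Proof of Lemma 3.1.** Let $b=h/(2(\ell+1))$. Give each node of the complete binary tree on $\{1,\dots,m\}$ an independent $\mathrm{DLap}(b)$ variable. Let $W'_s$ be the sum of the $\ell+1$ variables on the path from the root to leaf $s$. A suffix is a disjoint union of at most $\ell+1$ subtrees, so the law of $W'$ satisfies (1) of the lemma with $h/2$ in place of $h$. Also $\mathbb E(W'_s)^2\le8(\ell+1)^3r^2$.

For $\xi\sim\mathrm{DLap}(b)$ and $q=e^{-b/2}$, we have $\mathbb Ee^{b\xi/2}=(1+q)^2/(1+q+q^2)\le4/3$. With $A=8(\ell+1)^2r$, this gives
$$\Pr(\|W'\|_\infty>A)\le2m\,(4/3)^{\ell+1}e^{-2(\ell+1)}\le1/2 .$$

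Accept a sample of $W'$ with probability $\exp(-\frac h2\max\{\|W'\|_\infty-A,0\})$, and let $\psi$ be the law of an accepted sample. A suffix shift changes the acceptance probability by a factor of at most $e^{h/2}$, which gives the first property. The overall acceptance probability is at least $1/2$, which gives the other two. ∎

**Proof of Theorem 3.4.** The output $O_t$ is the sum of $Z_0$, the block noise $W_t$, the vectors $Z_I$ for flagged $I\ni t$, and the histogram of a string of length $t$. That string agrees with $x$ outside the flagged intervals containing $t$. Therefore
$$\|O_t-H_t(x)-Z_0-W_t\|_\infty\le\sum_{\text{flagged }I\ni t}\big(|I|+\|Z_I\|_1\big).\tag{2}$$
The $L^2$ norm of $\|Z_I\|_1$ is at most $2kr\le|I|$. By (1), the right side of (2) has $L^2$ norm at most $\sum_n2n\,e^{-n^{1/3}/2}\le1$, where the sum is over $n=2m,4m,\dots$. Part 1 now follows from Lemma 3.1, since $\ell=O(\log r)$.

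In part 2 we also have $\gamma_n\ge h^4m\ge2\log T$, so $p_n\le T^{-1}e^{-n^{1/3}/2}$. At most $T$ intervals of each length meet $(0,T]$. Hence the maximum over $t\le T$ of the right side of (2) has expectation at most $1$.

At most $kT$ samples of $\psi$ are used. By Lemma 3.1 and a union bound, their largest absolute entry has expectation $O(r\ell^2+r\log(kT))$. Finally, $\mathbb E\|Z_0\|_\infty=O(r\log k)$, $k\le r$, and $\ell^2=O(\log^2r+\log T)$. ∎

## Appendix B: Privacy Proofs

### B.1 Counting Strings

**Lemma B.1.** If $y$ has length between $2$ and $n$, then $V(y)\ge n^{-k^2}\mathrm{ML}(y)$ and $1/|C(y)|\le n^{k^2}\mathrm{ML}(y)$.

**Proof.** For each state $u$, put
$$M_u=\frac{N_y(u)!}{\prod_vN_y(u,v)!},\qquad\Lambda_u=\prod_vP_y(u,v)^{N_y(u,v)},\qquad K_u=\binom{N_y(u)+k-1}{k-1}\le n^{k-1}.$$
Then $\mathrm{ML}(y)=\prod_u\Lambda_u$. The number $M_u\Lambda_u$ is the largest of the $K_u$ point masses of a multinomial distribution [19, proof of Theorem 11.1.3]. So $1/K_u\le M_u\Lambda_u\le1$. The Dirichlet integral gives $V(y)=k^{-1}\prod_u(K_uM_u)^{-1}$, and the first claim follows.

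The second claim uses the argument of [20]. For each state, list its successors in $y$ in order. Permute each list while keeping its last entry in place, and walk from $y_1$ by reading the lists. By a degree count, the walk can stop only at the last symbol of $y$, with that symbol's list exhausted. At that point every state has equally many unused incoming and outgoing transitions.

Suppose some list is unfinished, and choose such a state $u$ whose last occurrence in $y$ is latest. The last entry $v$ of its list is unused, so the list of $v$ is also unfinished. But $v$ follows the last occurrence of $u$ in $y$, which is a contradiction.

So every such permutation yields a string in $C(y)$, and distinct lists yield distinct strings. Thus $|C(y)|\ge\prod_u(M_u/n)\ge n^{-k^2}/\mathrm{ML}(y)$. ∎

### B.2 Decoys

Let $L_I(c,y)$ be the probability that $\mathrm{Run}(I,c,y)$ outputs $o$ on $I$, averaged over the flags of $I$ and its subintervals. For $|I|=n\ge2m$,
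$$L_I(c,y)=(1-p_n)\,\Gamma_I(c,y)+p_n\,D_I(c),\tag{3}$$
where
$$\Gamma_I(c,y)=L_{I^-}(c,y^-)\,L_{I^+}(c+H(y^-),y^+),\qquad D_I(c)=\sum_{z,y'}\varphi(z)\,U_n(y')\,\Gamma_I(c+z,y').$$
All these quantities are positive, because $\psi$ is.

**Proof of Lemma 4.1.** If $I\ne(0,T]$, condition on $Z_0$, on the flags of the intervals strictly containing $I$, on $X$ outside $I$, and on the type class of $X_I$. If $I=(0,T]$, condition only on $Z_0$. It suffices to prove the bound under each such conditioning.

Let $\mu$ be the conditional law of $X_I$ before the output is seen. In the first case $\mu$ is uniform on the type class, and in the second $\mu(y)\le P[y]$. By Lemma B.1, in both cases $\mu(y)\le n^{k^2}Q_I[y]$.

Let $\mathcal B$ be the set of strings in the support of $\mu$ with $G_I>2\gamma_n$. For $y\in\mathcal B$, Lemma B.1 gives $U_n(y)\ge n^{-2k^2}e^{2\gamma_n}Q_I[y]$. Hence
$$\mu(y)\le\delta\,U_n(y)\quad\text{for }y\in\mathcal B,\qquad\text{where }\delta=n^{3k^2}e^{-2\gamma_n}.\tag{4}$$
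In particular $\mu(\mathcal B)\le\delta$.

The outputs outside $I$ depend on $X_I$ only through its histogram, which the conditioning fixes. If an interval strictly containing $I$ is flagged, then the outputs on $I$ do not depend on $X_I$ either. In that case the posterior probability of $\mathcal B$ is $\mu(\mathcal B)\le\delta$.

Otherwise the posterior is proportional to $\mu(y)L_I(c,y)$ for a fixed $c$. By (3), its normalizing constant is at least $p_nD_I(c)$. By (4),
$$\sum_{y\in\mathcal B}\mu(y)\Gamma_I(c,y)\le\delta\sum_yU_n(y)\Gamma_I(c,y)\le\frac{\delta\,D_I(c)}{\varphi(0)}.$$
So the posterior probability of $\mathcal B$ is at most $\delta/(p_n\varphi(0))+\delta$. Since $\varphi(0)=\tanh^k(h/2)\ge n^{-k}$, this is at most $2n^{3k^2+k}e^{-\gamma_n}$. By (1) and $k^2\ge k+2$, that is at most $2/n^2$. ∎

**Proof of Lemma 4.2.** We have $\pi(u)\ge\alpha$ for all $u$. The matrix $P^\tau$ contracts $\ell_1$ distances between probability vectors by the factor $1-k\alpha\le1-2\alpha$. Also $\|f-fP^\tau\|_1\le\tau\|f-fP\|_1$. So every probability vector $f$ satisfies
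$$\|f-\pi\|_1\le\frac\kappa2\,\|f-fP\|_1.\tag{5}$$

Put $\eta_n=4h^2(m/n)^{1/4}$. The sum of $\eta_n/\alpha$ over $n=2m,4m,\dots$ is at most $22h^2/\alpha\le h$.

We descend from $(0,T]$ to $J$. Let $I$ be an interval of length $n$ on the way, and assume $\|Q_I-P\|\le h$. Let $y$ be the restriction of $x$ to the half of $I$ that contains $J$. The other half and the middle transition contribute nonnegative terms to $G_I$, so
$$2\gamma_n\ge G_I\ge\log\frac{\mathrm{ML}(y)}{Q_I[y]}=\sum_uN_y(u)\,\mathrm{KL}\big(P_y(u,\cdot)\,\|\,Q_I(u,\cdot)\big).$$
Pinsker's inequality and $n/2-1\ge n/4$ give
$$\sum_uf_y(u)\,\|P_y(u,\cdot)-Q_I(u,\cdot)\|_1^2\le\frac{16\gamma_n}n=\eta_n^2.\tag{6}$$

The vectors $f_y$ and $f_yP_y$ are the symbol frequencies of $y$ without its last and its first symbol, respectively. Using (6) and the Cauchy–Schwarz inequality,
$$\|f_y-f_yP\|_1\le\frac2{m-1}+\eta_n+\|Q_I-P\|\le2h .$$
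By (5), $\|f_y-\pi\|_1\le\kappa h$, and so $f_y(u)\ge\alpha/2\ge\alpha^2$ for all $u$. Now (6) gives $\|P_y-Q_I\|\le\eta_n/\alpha$.

The matrix $P_y$ is the reference matrix at the next step. The descent starts from $P$ and the increments sum to at most $h$. So the assumption holds at every step, and the last step gives both conclusions. ∎

### B.3 Rearrangements

**Proof of Lemma 4.3.** Condition on the collection of maximal flagged intervals, which is independent of the data. These intervals and the blocks outside them partition $(0,T]$ into pieces. The likelihood is a product over the pieces.

A piece $I$ that begins just after time $s$ has starting count $c=z+H_s(x)$. It contributes $D_I(c)$ if it is flagged, and $L_I(c,x_I)$ if it is a block. Changing $c$ by $\Delta$ changes either factor by at most a factor $e^{h\|\Delta\|_1}$. Changing one entry of $x_I$ shifts a suffix of the required noise in two bins, and so changes a block factor by at most a factor $e^{2h}$.

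Write $d=d(x,x')$. In part 1, the only starting count that can change is the one in the middle of $B$, and it changes by at most $2d$ in $\ell_1$. The changed entries cost a further $e^{2hd}$. Averaging over the collection gives the claim.

In part 2, let $\Delta=H(x_B)-H(x'_B)$, and compare $(z,x)$ with $(z+\Delta,x')$. Only the starting counts at $s=0$ and $s=m$ can differ, each by at most $2d$. So $F_z(x)\le e^{6hd}F_{z+\Delta}(x')$. Multiply by $\varphi(z)\le e^{2hd}\varphi(z+\Delta)$ and sum over $z$. ∎

**Proof of Lemma 4.4.** Let $\mathcal J$ be the set of $j$ with $r<j\le n-r$ and $|j-i|>2r$. It omits at most $7r$ positions. For $j\in\mathcal J$, let $R_j^\pm$ be the least $s\in\{1,\dots,r-1\}$ with $y_{i\pm s}=y_{j\pm s}$, and let $R_j^\pm=r$ if there is none. Put $R_j=R_j^++R_j^-$.

*Step 1: exchanging two positions.* When both $R_j^\pm<r$, exchange the segments of $y$ on $[i-R_j^-,i+R_j^+]$ and $[j-R_j^-,j+R_j^+]$. They are disjoint, and they have equal first symbols and equal last symbols. So the result lies in $C$.

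This map preserves $R_j^\pm$, and hence is an involution. It exchanges $y_i$ with $y_j$ and changes at most $2R_j$ entries. It therefore multiplies $\nu(y)$ by at least $1-8hR_j$. Where the map is undefined, $1-8hR_j<0$. Summing over the strings with $y_i=a$, and then over those with $y_j=a$, gives
$$|\nu(y_i=a)-\nu(y_j=a)|\le8h\,\mathbb E_\nu R_j.\tag{7}$$

*Step 2: the segments are short on average.* For $1\le s<r$ and $w\in\mathcal X^s$, let $A_w$ count the $j\in\{1,\dots,n-s\}$ such that $y_{j+t}\ne w_t$ for all $t=1,\dots,s$. Let $A^*_s=\max_wA_w$. Taking $w$ to be the $s$ symbols just after or just before position $i$ shows that
$$\sum_{j\in\mathcal J}R_j^\pm\le n+\sum_{s=1}^{r-1}A_s^*.\tag{8}$$

Let $\mathbb Q$ be the law of the chain with matrix $Q$, started at the first symbol of $C$. Put $\lambda=1/(4\kappa)$. Under $\mathbb Q$, given $y_1,\dots,y_j$, position $j$ is counted by $A_w$ with probability at most
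$$(1-\alpha/2)^{\lfloor s/\tau\rfloor}\le2e^{-2\lambda s}.$$
Split the positions by their residue modulo $s$. Each class has at most $n/s$ members, and their windows are disjoint. Apply Hölder's inequality across the $s$ classes, and condition successively within each class. This gives
$$\mathbb E_{\mathbb Q}e^{\lambda A_w}\le\big(1+2(e^{\lambda s}-1)e^{-2\lambda s}\big)^{n/s}\le\exp\big(2n\lambda e^{-\lambda s}\big),$$
where the last step uses $e^x-1\le xe^x$.

By the hypothesis on $\nu$ and Lemma B.1, $\nu(y)\le e^{4hn}/|C|\le e^{4hn}n^{k^2}\mathbb Q(y)$ for $y\in C$. Jensen's inequality and a sum over $w$ now give
$$\lambda\,\mathbb E_\nu A^*_s\le s\log k+4hn+k^2\log n+2n\lambda e^{-\lambda s}\le5hn+2n\lambda e^{-\lambda s}.$$
Here we used $hn\ge n^{5/6}$, while $s\log k$ and $k^2\log n$ are at most $n^{1/3}$. Since $rh=1$ and $\sum_{s\ge1}e^{-\lambda s}\le4\kappa$, the right side of (8) has expectation at most $n+20\kappa n+8\kappa n\le29\kappa n$.

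*Step 3: averaging.* We have $\sum_{j=1}^n\nu(y_j=a)=H(a)$. Summing (7) over $\mathcal J$ and bounding each omitted term by $1$ gives
$$|n\,\nu(y_i=a)-H(a)|\le8h\cdot58\kappa n+7r\le465\,\kappa hn.\qquad∎$$

### B.4 The First Block

Early entries need a separate argument, because their prior probabilities may be arbitrarily small. We use a version of Doeblin's contraction argument.

**Lemma B.2.** Let $Y_0,\dots,Y_n$ be a Markov chain on $\mathcal X$, not necessarily homogeneous. Suppose that for each $t\le n-\tau$, the laws of $Y_{t+\tau}$ given the possible values of $Y_t$ all dominate $\alpha$ times a common distribution. Let $\Phi>0$ satisfy $\Phi(y)\le e^{\beta d(y,y')}\Phi(y')$ on $\mathcal X^n$, and suppose $\rho=1+4\beta\kappa\le2$. Then for all possible values $a,b$ of $Y_0$,
$$\mathbb E[\Phi(Y_1,\dots,Y_n)\mid Y_0=a]\le\rho\,\mathbb E[\Phi(Y_1,\dots,Y_n)\mid Y_0=b].$$

**Proof.** If $n\le\tau$, the ratio is at most $e^{\beta\tau}\le\rho$. Otherwise, let $\Phi'$ be $\Phi$ with its first $\tau$ arguments set to a fixed state. Then $\Phi$ and $\Phi'$ agree up to a factor $e^{\beta\tau}$.

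By induction on $n$, the values $\mathbb E[\Phi'\mid Y_\tau=w]$ agree up to a factor $\rho$. The two laws of $Y_\tau$ share mass $\alpha$, so the ratio for $\Phi'$ is at most $1+(1-\alpha)(\rho-1)=\rho-4\beta\tau$. The ratio for $\Phi$ is then at most
$$e^{2\beta\tau}(\rho-4\beta\tau)\le\rho\,e^{2\beta\tau}(1-2\beta\tau)\le\rho.\qquad∎$$

### B.5 Proof of Theorem 3.3

We prove the privacy inequality for the horizon $T=2^jm\ge4m$, for each output $o$ and each $i\le T-m$. Any finite set of outputs of the infinite mechanism agrees with those for horizon $T$ with probability tending to one, uniformly in the data. So the theorem follows by letting $T\to\infty$.

**Case 1: $m<i\le T-m$.** Choose two consecutive blocks whose union $B$ contains $i$ in its middle half. Call a type class on $B$ *good* if its empirical matrix $Q$ satisfies $Q^\tau\ge\alpha/2$ entrywise and its histogram satisfies $|H(a)/(2m)-\pi(a)|\le2\kappa h$ for all $a$.

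Suppose both blocks satisfy the conclusions of Lemma 4.2. Then the histogram condition holds, since $1/m\le\kappa h$. Each row of $Q$ is a mixture of the corresponding rows for the two blocks and possibly the middle transition, which has weight at most $1/(\alpha(m-1))$. So $\|Q-P\|\le2h$, and $\|Q^\tau-P^\tau\|\le2h\tau\le\alpha/2$. Thus the class is good. By Lemma 4.1 and a union bound, the posterior probability that the class of $X_B$ is not good is at most $2\sum_n2/n^2\le2/m^2\le\kappa h$.

Now condition on $O=o$, on $Z_0=z$, on $X$ outside $B$, and on a good class for $X_B$. The law of $X_B$ on this class is proportional to $F_z$. By Lemma 4.3 it satisfies the hypothesis of Lemma 4.4. Combining the three error terms,
$$|\Pr(X_i=a\mid O=o)-\pi(a)|\le(465+2+1)\,\kappa h\le\frac{\alpha\epsilon}5\le\frac\epsilon5\,\pi(a).$$
Averaging over $o$ gives the same bound for $\Pr(X_i=a)$. By Bayes' rule,
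$$\frac{\Pr(O=o\mid X_i=a)}{\Pr(O=o\mid X_i=b)}\le\Big(\frac{1+\epsilon/5}{1-\epsilon/5}\Big)^2\le e^\epsilon .$$

**Case 2: $i\le m$.** Let $E=(X_{2m+1},\dots,X_T)$ and $s=2m+1-i>m$. The entries of $P^s$ are at least $\alpha$, and two entries in one column differ by at most $(1-\alpha)^{\lfloor s/\tau\rfloor}\le\alpha h$. Hence the laws of $E$ given $X_i=a$ and given $X_i=b$ agree up to a factor $e^h$.

Fix a possible value of $E$, with first entry $v$. Given $E$ and $X_i$, the entries before and after $i$ form independent Markov chains. Both satisfy the hypothesis of Lemma B.2, as we now check. Backward in time,
$$\Pr(X_{t-\tau}=w\mid X_t=u,E)\ge\alpha\Pr(X_{t-\tau}=w).$$
Forward in time, put $\chi(w)=P^{2m+1-t-\tau}(w,v)$. Then
$$\Pr(X_{t+\tau}=w\mid X_t=u,E)=\frac{P^\tau(u,w)\chi(w)}{\sum_{w'}P^\tau(u,w')\chi(w')}\ge\alpha\,\frac{\chi(w)}{\sum_{w'}\chi(w')}.$$

By part 2 of Lemma 4.3, we may take $\beta=8h$. Change the $i$-th argument of $F$ from $a$ to $b$, then change the law of the later entries, and then that of the earlier entries. Applying Lemma B.2 to the last two changes gives
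$$\mathbb E[F(X)\mid X_i=a,E]\le e^{8h}(1+32\kappa h)^2\,\mathbb E[F(X)\mid X_i=b,E].$$
After averaging over $E$, the likelihood ratio is at most $e^{9h+64\kappa h}\le e^\epsilon$. ∎

## Appendix C: Proof of Theorem 5.1

We use the central limit theorem for finite Markov chains [21, Section I.16]. From any starting state, $(S_t-\pi(a)t)/\sqrt t$ converges in law to a centered normal variable of variance $\sigma^2$. Moreover, $\sigma^2$ is $\pi(a)^3$ times the variance of the return time to $a$. That return time is not constant, because the chain is irreducible and aperiodic with $k\ge2$. So $\sigma>0$. We also put $\kappa_0=\sum_i|\Pr(X_i=a)-\pi(a)|$, which is finite.

Consider consecutive windows of length $L$ inside $(0,T]$, starting at time $0$. Let $Y_j$ be the number of visits to $a$ in window $j$. Set $\hat S_0=0$, and let $\Delta$ be the largest error at the endpoints of the windows. Let $J$ be the window with the smallest estimated count. Then $Y_J\le\min_jY_j+4\Delta$.

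Since $J$ is a function of the output, privacy gives $\Pr(J=j,X_i=a)\ge e^{-\epsilon}\Pr(J=j)\Pr(X_i=a)$. Summing over $i$ in window $j$, and then over $j$, gives $\mathbb EY_J\ge\pi(a)L-\kappa_0-\epsilon L$. Therefore
$$4\,\mathbb E\Delta\ge\pi(a)L-\mathbb E\min_jY_j-\epsilon L-\kappa_0.\tag{9}$$

Let $b=\lfloor(\sigma/(200\epsilon))^2\rfloor$. Then $\epsilon b\le\sigma\sqrt b/200$, and for small $\epsilon$ we have $\sigma\sqrt b\ge\sigma^2/(400\epsilon)$. Call a stretch of length $b$ *low* if it has at most $\pi(a)b-\sigma\sqrt b$ visits to $a$, and *high* if it has at least $\pi(a)b+\sigma\sqrt b$. For small $\epsilon$, each event has probability at least $1/8$ given the past, by the central limit theorem.

**Error at one time.** Take two windows of length $b$. One is low and the other high with probability at least $1/32$, so $\mathbb E|Y_1-Y_2|\ge\sigma\sqrt b/16$. Hence
$$\mathbb E\min(Y_1,Y_2)\le\pi(a)b+\kappa_0-\sigma\sqrt b/32 .$$
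By (9), $4\,\mathbb E\Delta\ge(\frac1{32}-\frac1{200})\sigma\sqrt b-2\kappa_0$. Since $\Delta$ is at most the sum of the errors at times $b$ and $2b$, the first bound follows for small $\epsilon$.

**Maximum error.** Let $s=\lfloor(\log T)/20\rfloor$, and take $\lfloor T/L\rfloor$ windows of length $L=sb$. Since $T\ge\epsilon^{-4}$, we have $b\le\sigma^2\sqrt T$. So for small $\epsilon$ there are at least $T^{1/3}$ windows.

Given the past, a window consists of $s$ low stretches with probability at least $8^{-s}\ge T^{-1/9}$. The probability that no window does is at most $\exp(-T^{2/9})\le1/T$. Hence $\mathbb E\min_jY_j\le\pi(a)L-s\sigma\sqrt b+1$. By (9),
$$4\,\mathbb E\Delta\ge\tfrac{199}{200}\,s\sigma\sqrt b-\kappa_0-1,$$
and the second bound follows for small $\epsilon$. ∎
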